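# The least moment for complete consistency of nearest neighbor and kernel estimators under extended negative dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression estimator that averages about $n^{1/p}$ observations, $p>1$, is completely consistent under extended negatively dependent (END) errors with a moment of order $1+p$. We determine how far the most favorable END structure can lower this order, for identically distributed centered errors and quasi-uniform designs in $[0,1]^d$. Complete consistency at every point forces a moment of order $1+p-1/d$ for the nearest neighbor estimator, and of order $(1+p)d/(d+1)$ for nonnegative, compactly supported Lipschitz kernels that are positive at the origin. Both orders are attained. For the nearest neighbor estimator with $pd\geqslant2$, we characterize all error laws that admit such an END array: the moment must be finite and the asymmetry of the law must pass an integral test. For stationary errors at equispaced points of $[0,1]$ and $p\geqslant2$, the test becomes the finiteness of a Wasserstein distance between $X$ and $-X$. An example shows that neither test is necessary when $d=1$ and $1<p<2$.

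*Mathematics subject classification (2020):* 62G20, 60F15.

*Keywords and phrases:* Complete consistency, END random variables, nearest neighbor estimator, Baum–Katz theorem, coupling.

## 1. Introduction

Suppose that we observe
$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\leqslant i\leqslant n,\ n\geqslant1,\tag{1.1}$$
where $g$ is continuous on $A=[0,1]^d$, the points $x_{ni}\in A$ are fixed, and the errors have mean zero. The weighted estimator
$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}\tag{1.2}$$
is *completely consistent at $x$* if $\sum_nP(|g_n(x)-g(x)|>\epsilon)<\infty$ for every $\epsilon>0$.

Such estimators go back to Stone (1977) and Georgiev (1985). For weights of size $O(n^{-1/p})$ and END errors, Wang et al. (2015) obtained complete consistency from a moment of order $2p$; Wang et al. (2021) lowered the order to $1+p$ and applied the result to the nearest neighbor estimator; related sufficient conditions are due to Shen (2016), Yang et al. (2018) and Chen et al. (2023).

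For independent errors the order $1+p$ is classical and cannot be lowered; see Pruitt (1966). In particular, Baum and Katz (1965) showed that the partial sums $S_k$ of independent copies of a centered variable $X$ satisfy
$$\sum_{k\geqslant1}k^{p-1}P(|S_k|>\epsilon k)<\infty\quad\text{for all }\epsilon>0\tag{1.3}$$
if and only if $E|X|^{1+p}<\infty$. This settles the worst END structure, but not the others. The converses under negative dependence that we know of, such as that of Kruglov (2010), concern maxima of partial sums. A maximum detects every large summand, whereas in (1.2) and (1.3) large errors of opposite signs may cancel.

Cancellation with prescribed marginals has been studied in other settings. Hammersley and Morton (1956) introduced antithetic pairs; Wang and Wang (2015) constructed sequences whose centered partial sums are bounded by a single random variable, without imposing any orthant condition; Koike et al. (2024) studied when a vector with constant sum can be negatively dependent.

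We need two definitions. The first is due to Liu (2009).

DEFINITION 1.1. Random variables $X_1,\dots,X_\ell$ are END with constant $M$ if, for all real $x_1,\dots,x_\ell$,
$$P\Big(\bigcap_i\{X_i>x_i\}\Big)\leqslant M\prod_iP(X_i>x_i),\qquad P\Big(\bigcap_i\{X_i\leqslant x_i\}\Big)\leqslant M\prod_iP(X_i\leqslant x_i).$$
An array is END if one constant serves for all rows, and a sequence is END if one constant serves for all finite subfamilies. When $M=1$ we say negatively dependent (ND). An array or sequence has *marginal $X$* if every entry is distributed as $X$.

DEFINITION 1.2. The *asymmetry function* of $X$ is
$$\Delta(t)=\inf P(|\xi+\xi'|>t),\qquad t>0,$$
the infimum being over all pairs in which both $\xi$ and $\xi'$ are distributed as $X$.

The infimum is attained, by weak compactness. The function $\Delta$ is nonincreasing, and it vanishes when $X$ is symmetric.

We ask for which laws of $X$ *some* END array with marginal $X$ makes $g_n$ completely consistent. For nearest neighbor and Lipschitz kernel weights on quasi-uniform designs, we prove a moment requirement that holds for every END array and show that it is attained. For nearest neighbor weights with $pd\geqslant2$ we obtain a full characterization. For $p\geqslant2$ we also characterize the marginals of stationary END sequences satisfying (1.3). The common mechanism is that END permits one large positive error to cancel one large negative error, but makes two large errors of the same sign unlikely.

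Section 2 contains the lemmas. Section 3 states the results and works out an example, and Section 4 gives the proofs.

Throughout, $p>1$, $k_n=\lfloor n^{1/p}\rfloor$, $m=\lfloor p\rfloor+1$, and $X$ is an integrable centered variable with quantile function $Q$. We put
$$G(t)=P(|X|>t),\qquad H(t)=E\min(|X|/t,1)^{m+1}.$$
Then $G\leqslant H$, and $H(z)\leqslant(t/z)^{m+1}H(t)$ for $z\leqslant t$. The letters $c,C$ denote positive constants that may change between occurrences, $\asymp$ means equality up to such constants, and $x^\pm=\max(\pm x,0)$. We often use that $\#\{n:k_n=k\}\asymp k^{p-1}$.

## 2. Preliminaries

In this section $E|X|\leqslant1$. The first lemma is standard; see Liu (2009) for part (i).

LEMMA 2.1. *(i) Let $X_1,\dots,X_\ell$ be END, and let the $f_i$ be all nondecreasing or all nonincreasing. Then every subfamily of the $f_i(X_i)$ is END with the same constant. If the $f_i$ are nonnegative, then $E\prod f_i(X_i)\leqslant M\prod Ef_i(X_i)$.*

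*(ii) The ND property is preserved by concatenating independent vectors, by adding independent vectors, and by mixing laws with the same marginals.*

For sums in (ii), condition on one vector and apply (i) to the resulting product of monotone functions. The other two assertions follow from the definition.

The next lemma is the inequality of Fuk and Nagaev (1971), whose proof carries over to END variables.

LEMMA 2.2. *Let $Z_1,\dots,Z_\ell$ be centered and END, let $1<v\leqslant2$, and let $V=\sum E|Z_i|^v<\infty$. For $y>0$ and $N\geqslant1$,*
$$P\Big(\Big|\sum Z_i\Big|>Ny\Big)\leqslant\sum P(|Z_i|>y)+2M\Big(\frac{eV}{Ny^v}\Big)^N.$$

*Proof.* For $\lambda>0$ and $z\leqslant y$ we have $e^{\lambda z}-1-\lambda z\leqslant(e^{\lambda y}-1)|z/y|^v$. This follows from the power series if $|z|\leqslant y$, and from the bound $\lambda|z|$ if $z<-y$. Hence, by Lemma 2.1,
$$P\Big(\sum\min(Z_i,y)>Ny\Big)\leqslant M\exp\{-\lambda Ny+(e^{\lambda y}-1)V/y^v\}.$$
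Take $e^{\lambda y}=1+Ny^v/V$, and repeat the argument for $-Z_i$. □

We next estimate sums from which the largest term has been removed. For independent summands, the effect of such trimming on convergence rates was studied by Hatori et al. (1979).

LEMMA 2.3. *Let $\eta_1,\dots,\eta_\ell$ be nonnegative and END, with $P(\eta_i>t)\leqslant G(t)$ for all $t$. Put $\Sigma=\sum\eta_i$, $U=\max\eta_i$ and $R=\Sigma-U$.*

*(i) If $z\geqslant y\geqslant\ell$, then*
$$P(\Sigma>(m+1)z,\ R>y)\leqslant C\ell^2y^{-1}H(z),$$
*where $C$ depends only on $M$ and $m$.*

*(ii) If $E|X|^{1+p/2}<\infty$, then $P(R>2\ell)\leqslant C\gamma_\ell$, where $\gamma_\ell=\ell^2G(\ell/(2p+2))^2+\ell^{-p-1}$. Moreover,*
$$\sum_\ell\ell^{p-1}\gamma_\ell<\infty,\qquad\sum_j2^{jp}\gamma_{2^j}<\infty.\tag{2.1}$$

*Proof.* (i) By Markov's inequality and Lemma 2.1,
$$P(U>z,\ R>y)\leqslant y^{-1}\sum_{i\ne j}E\eta_jI(\eta_i>z)\leqslant M\ell^2y^{-1}G(z).$$
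Put $Z_i=\min(\eta_i/z,1)$, so that $\sum EZ_i\leqslant\ell/y\leqslant1$. If $U\leqslant z$ and $\Sigma>(m+1)z$, then $\sum(Z_i-EZ_i)>m$. By Lemma 2.2 and Hölder's inequality, this has probability at most
$$C\Big(\sum EZ_i^2\Big)^m\leqslant C\Big(\sum EZ_i\Big)^{m-1}\sum EZ_i^{m+1}\leqslant C\ell^2y^{-1}H(z).$$

(ii) Let $N=2p+2$ and $y=\ell/N$. The probability that two of the $\eta_i$ exceed $y$ is at most $M\ell^2G(y)^2$. Otherwise $R\leqslant\sum\min(\eta_i,y)$. This sum has mean at most $\ell$, so by Lemma 2.2 with $v=3/2$ it exceeds $2\ell$ with probability at most $C\ell^{-N/2}$. Finally, $t^2G(t)^2\leqslant Ct^{1-p/2}G(t)$, which gives (2.1). □

LEMMA 2.4. *Let $a,b\in[0,1]$ and $r=(1+p-b)/(1+a)$, and let $u_n\geqslant0$ be summable. Suppose that for every $\delta>0$ there is $L$ such that*
$$G(t)\leqslant Lk_n^{b-1}u_n+\delta H(t)$$
*for all large $n$ and all $t\geqslant Lk_n^{1+a}$. Then $E|X|^r<\infty$.*

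*Proof.* Let $n_j$ minimize $u_n$ over $2^j\leqslant n<2^{j+1}$, so that $\sum2^ju_{n_j}<\infty$. Put $t_j=L2^{(j+1)(1+a)/p}$ and use the hypothesis with $n=n_j$ on $[t_j,t_{j+1})$. We have
$$\int_{t_j}^{t_{j+1}}t^{r-1}k_{n_j}^{b-1}u_{n_j}\,dt\leqslant C2^ju_{n_j}.$$
Since $r<m+1$, it follows that for every $T$,
$$E\min(|X|,T)^r\leqslant C_\delta+\delta\int_0^Trt^{r-1}H(t)\,dt\leqslant C_\delta+\frac{\delta(m+1)}{m+1-r}E\min(|X|,T)^r.$$
Fix a small $\delta$ and let $T\to\infty$. □

The following lemma turns cancellation in block sums into a coupling. One coupling serves for several block lengths at once.

LEMMA 2.5. *Let $\varepsilon_1,\dots,\varepsilon_\ell$ be END with marginal $X$, where $E|X|^{1+p/2}<\infty$. Let $\mathcal K$ be a set of divisors of $\ell$ that is totally ordered by divisibility. For $k\in\mathcal K$, split $\{1,\dots,\ell\}$ into consecutive blocks $B$ of length $k$, and put*
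$$\pi_k=\max_BP\Big(\Big|\sum_{i\in B}\varepsilon_i\Big|>2k\Big).$$
*There is a pair $(\xi,\xi')$ with marginal $X$ such that*
$$kP(|\xi+\xi'|>20k)\leqslant2\pi_k+C\gamma_k\quad\text{for all }k\in\mathcal K,$$
*where $C$ does not depend on $\ell$ or $\mathcal K$.*

*Proof.* In a block of length $k$, form $U^\pm$ and $R^\pm$ from the $\varepsilon_i^\pm$ as in Lemma 2.3. Call the block *good* if $R^+$, $R^-$ and the modulus of the block sum are all at most $2k$. A good block has at most one entry above $2k$ and at most one below $-2k$, and it satisfies $|U^+-U^-|\leqslant4k$.

Call $i,j$ *linked* if they lie in a good block of some length $k\in\mathcal K$, with $\varepsilon_i>6k$ and $\varepsilon_j<-6k$. Then $|\varepsilon_i+\varepsilon_j|\leqslant4k$.

Two linked pairs with a common index coincide. Indeed, their blocks are nested, with lengths $k'\leqslant k$, and the common entry has modulus above $6k$. Its partner in the shorter block therefore has modulus above $6k-4k'\geqslant2k$. The longer block contains only one such entry of that sign.

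Let $\sigma$ be the permutation that exchanges linked indices and fixes the rest. We always have $|\varepsilon_i+\varepsilon_{\sigma(i)}|\leqslant2|\varepsilon_i|$. If $|\varepsilon_i|>10k$ and the block of length $k$ containing $i$ is good, then $i$ is linked in that block. Consequently $|\varepsilon_i+\varepsilon_{\sigma(i)}|>20k$ requires both that $|\varepsilon_i|>10k$ and that this block is not good.

Let $N^\pm$ count the entries of the block with $\pm\varepsilon_i>10k$. The number of indices in the block meeting both requirements is at most
$$2I(\text{the block is not good})+N^+(N^+-1)+N^-(N^--1).$$
Its mean is at most $2\pi_k+C\gamma_k$, by Lemmas 2.1 and 2.3(ii). Take $(\xi,\xi')=(\varepsilon_\iota,\varepsilon_{\sigma(\iota)})$, where $\iota$ is an independent uniform index. Given the errors, $\sigma(\iota)$ is also uniform, so both marginals are correct. □

In the opposite direction, a nearly optimal coupling can be chosen ND.

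LEMMA 2.6. *For every $t>0$ there is an ND pair $(\xi,\xi')$ with marginal $X$ such that $P(|\xi+\xi'|>t)\leqslant22\Delta(t)$.*

*Proof.* We may assume $\delta=\Delta(t)<1/22$. Let $\widetilde Q$ be the quantile function of $-X$, and write an optimal pair as $(Q(U),-\widetilde Q(V))$ with $U,V$ uniform on $(0,1)$. The law of $(U,V)$ gives mass $1-\delta$ to
$$D=\{(u,v):|Q(u)-\widetilde Q(v)|\leqslant t\}.$$
The two marginals of its restriction to $D$ are dominated by Lebesgue measure. Their quantile functions $\phi,\psi$ on $(0,1-\delta)$ therefore satisfy $w\leqslant\phi(w),\psi(w)\leqslant w+\delta$. Also $|Q\circ\phi-\widetilde Q\circ\psi|\leqslant t$ almost everywhere, because these are the quantile functions of two measures coupled within distance $t$. Thus the image $\mu$ of Lebesgue measure under $(\phi,\psi)$ is carried by $D\cap\{|u-v|\leqslant\delta\}$.

We now define a new law for $(U,V)$ with uniform marginals. For each of $J=(8\delta,1/2)$ and $J=(1/2,1-8\delta)$, keep the restriction of $\mu$ to $J^2$. Its marginals fall short of Lebesgue measure on $J$ by a mass of at most $3\delta$; couple the missing parts arbitrarily within $J^2$. On the two end intervals put $U=V$. The mass outside $D$ is at most $6\delta+16\delta$.

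Let $u\leqslant v$. Then $P(U\leqslant u,V>v)=0$ unless $u,v$ lie in the same $J$, and in that case
$$P(U\leqslant u,V>v)\leqslant\delta+3\delta\leqslant u(1-v).$$
Hence $P(U\leqslant u,V\leqslant v)\geqslant uv$. Exchanging the coordinates gives the same bound for $u\geqslant v$. So the new pair $(Q(U),-\widetilde Q(V))$ is ND. □

## 3. Main results and an example

### 3.1. Main results

We assume that the design is quasi-uniform:
$$\min_{i\ne j}\|x_{ni}-x_{nj}\|\geqslant cn^{-1/d},\qquad\sup_{x\in A}\min_i\|x-x_{ni}\|\leqslant Cn^{-1/d}.\tag{3.1}$$
This covers $x_{ni}=i/n$ for $d=1$. Put $h_n=(k_n/n)^{1/d}$. We consider two kinds of weights, both of size $O(n^{-1/p})$.

**(N)** $W_{ni}(x)=1/k_n$ for the $k_n$ design points nearest to $x$, with ties broken by index, and $W_{ni}(x)=0$ otherwise.

**(K)** $W_{ni}(x)=K((x-x_{ni})/h_n)\big/\sum_lK((x-x_{nl})/h_n)$, with $0/0=0$. Here $K\geqslant0$ is Lipschitz on $\mathbb R^d$, vanishes outside the unit ball, and has $K(0)>0$.

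The results involve the exponent
$$s=\begin{cases}1+p-1/d&\text{for (N)},\\ (1+p)d/(d+1)&\text{for (K)},\end{cases}$$
and the condition
$$\int_0^\infty t^p\Delta(t)\,dt<\infty.\tag{3.2}$$

THEOREM 3.1. *Let the weights be (N) or (K).*

*(i) Suppose that, for some END array with marginal $X$, $g_n$ is completely consistent at every point of a nonempty open subset of $A$. Then $E|X|^s<\infty$.*

*(ii) If $E|X|^s<\infty$ and (3.2) holds, there is an ND array with marginal $X$ for which $g_n$ is completely consistent at every point of $A$.*

For symmetric $X$, the condition $E|X|^s<\infty$ is therefore necessary and sufficient. When $d=1$, the best END structure lowers the order $1+p$ to exactly $p$ for (N), and to exactly $(1+p)/2$ for (K).

For nearest neighbor weights we can treat asymmetric laws as well.

THEOREM 3.2. *Let the weights be (N), and suppose that $pd\geqslant2$ or $E|X|^{1+p/2}<\infty$. The following are equivalent.*

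*(a) For some END array with marginal $X$, $g_n$ is completely consistent at every point of $A$.*

*(b) The same holds for some ND array with marginal $X$.*

*(c) $E|X|^{1+p-1/d}<\infty$ and (3.2) holds.*

Now let $d=1$, $x_{ni}=i/n$ and $\varepsilon_{ni}=\varepsilon_i$ for a strictly stationary sequence with partial sums $S_k$. The nearest neighbors have consecutive indices. Complete consistency for (N), at one point or at all points, is then equivalent to (1.3).

THEOREM 3.3. *Suppose that $p\geqslant2$ or $E|X|^{1+p/2}<\infty$. A strictly stationary END sequence with marginal $X$ satisfying (1.3) exists if and only if $E|X|^p<\infty$ and*
$$\int_0^1|Q(u)+Q(1-u)|^{1+p}\,du<\infty.\tag{3.3}$$
*The sequence can then be chosen ND.*

Condition (3.3) says that the Wasserstein distance of order $1+p$ between $X$ and $-X$ is finite. It implies (3.2).

When one tail dominates the other, no END structure improves on the condition of Wang et al. (2021), even at a single point.

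THEOREM 3.4. *Let the weights be (N) or (K). Suppose that $P(X<-t)\leqslant\theta P(X>t/\theta)$ for some $\theta\in(0,1)$ and all large $t$. For every END array with marginal $X$ and every $x\in A$, $g_n$ is completely consistent at $x$ if and only if $E|X|^{1+p}<\infty$.*

The last theorem shows that the restrictions in Theorems 3.2 and 3.3 are sharp.

THEOREM 3.5. *Let $1<p<2$. There is a strictly stationary centered ND sequence satisfying (1.3) whose marginal has finite moments of all orders below $1+p/2$, but violates both (3.2) and (3.3).*

REMARK 3.6. The lower bound for (K) depends on the END assumption. Take $x_{ni}=i/n$, $K\in C^2$, $p>2$ and $X$ symmetric. Independent blocks $(\xi,-\xi,-\xi,\xi)$ enter the estimator with coefficients $O(k_n^{-3})$. The proof of Theorem 3.1(ii) then needs only $E|X|^{(1+p)/3}<\infty$.

REMARK 3.7. We do not characterize all asymmetric laws for (K), nor for (N) when $d=1$, $p<2$ and $E|X|^{1+p/2}=\infty$. Theorems 3.1 and 3.4 do apply in those cases.

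### 3.2. An example

Take $x_{ni}=i/n$, $p=2$ and the weights (N). Let $X$ be centered, with
$$P(X<-t)=t^{-5/2},\qquad P(X>t)=t^{-5/2}+t^{-\beta}$$
for large $t$, where $5/2<\beta<7/2$. Put $\nu=7/2-\beta$. Inverting the tails gives $Q(u)+Q(1-u)\asymp u^{-2\nu/5}$ as $u\to0$.

We also have $\Delta(t)\asymp t^{-\beta/\nu}$. For the lower bound, use $\Delta(t)\geqslant P(X>T+t)-P(X<-T)$ with $t=cT^\nu$ and $c$ small. For the upper bound, move the excess mass $T^{-\beta}$ beyond $T$ to the origin. The new quantile function satisfies $|Q(u)+Q(1-u)|\leqslant CT^\nu$, so $\Delta(CT^\nu)\leqslant2T^{-\beta}$ for the original law.

Since $EX^2<\infty$ and $E|X|^3=\infty$, we obtain three different answers.

| Class of errors with marginal $X$ | Some member gives complete consistency on $A$ |
|---|---|
| Independent | never |
| Stationary END sequences | if and only if $\beta>8/3$ |
| END arrays | if and only if $\beta>21/8$ |

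## 4. Proofs of main results

Theorems 3.1–3.4 are invariant under scaling of $X$, so in their proofs we assume $E|X|\leqslant1$. We take $n$ large and write $k,h,x_i,W_i,\varepsilon_i$ for $k_n,h_n,x_{ni},W_{ni},\varepsilon_{ni}$.

By (3.1), a ball centered in $A$ whose radius is a fixed multiple of $h$ contains $\asymp k$ design points. So the denominator in (K) is $\asymp k$, and for both kinds of weights
$$\sum_iW_i(x)=1,\qquad\frac{c_0}kI(\|x-x_i\|\leqslant c_0h)\leqslant W_i(x)\leqslant\frac{C_0}kI(\|x-x_i\|\leqslant C_0h),\tag{4.1}$$
where we may take $c_0\leqslant1$ and $C_0\geqslant3$. Hence $Eg_n(x)\to g(x)$. Complete consistency at $x$ thus means that $T_n(x)=\sum_iW_i(x)\varepsilon_i$ tends to zero completely.

Put $(a,b)=(0,1/d)$ for (N) and $(a,b)=(1/d,0)$ for (K). Then $s=(1+p-b)/(1+a)>1$.

LEMMA 4.1. *Suppose that the closed ball with center $x_i$ and radius $C_0h$ lies in $A$. For all $j\ne i$, $u>0$ and $v\geqslant0$,*
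$$|uW_i(x)-vW_j(x)|\geqslant cuk^{-1-a}$$
*on a subset of this ball of volume at least $ck^{-b}h^d$.*

*Proof.* For (N), let $\varrho(x)$ be the distance from $x$ to its $k$th nearest design point. It is 1-Lipschitz, and $2c_1h\leqslant\varrho\leqslant C_0h$ on $A$ for some $c_1>0$. Let $\delta=cn^{-1/d}$ be the separation bound in (3.1). Take a unit vector $e$ with $\langle e,x_i-x_j\rangle\geqslant\|x_i-x_j\|/2$. The point $x=x_i+re$ then satisfies $\|x-x_j\|\geqslant r+\delta/2$.

The function $r\mapsto\varrho(x_i+re)-r$ is 2-Lipschitz. It exceeds $\delta/2$ at $r=c_1h$ and is nonpositive at $r=C_0h$. It therefore lies in $(0,\delta/2)$ on a subset of $[c_1h,C_0h]$ of length at least $\delta/4$. At the corresponding points $W_i=1/k$ and $W_j=0$. Integration over $e$ gives a volume of at least $ch^{d-1}\delta\geqslant ck^{-1/d}h^d$.

For (K), put $w=(x_j-x_i)/h$, so that $\|w\|\geqslant ck^{-1/d}$, and let $F(z)=uK(z)-vK(z-w)$. It suffices to show that $|F|\geqslant cuk^{-1/d}$ on a subset of $\{\|z\|\leqslant3\}$ of volume at least $c$. If $\|w\|>2$, this holds near the origin.

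Otherwise $F$ is supported in $\{\|z\|\leqslant3\}$, and $\sup|F|\leqslant CD$ with $D=|u-v|+u\|w\|$. The identities
$$\int F=(u-v)\int K,\qquad\int zF(z)\,dz=-uw\int K+(u-v)\int(z+w)K(z)\,dz$$
give $\int|F|\geqslant cD$. Hence $|F|\geqslant cD$ on a set of volume at least $c$. □

*Proof of Theorem 3.1(i).* Put $f_n(x)=P(|T_n(x)|>1)$. We first pass from pointwise to integrated summability.

Take an open ball inside the given set, and delete the bisecting hyperplanes of all pairs of design points in the same row. What remains is a $G_\delta$ set of full measure in the ball, and the weights are continuous on it. By Fatou's lemma the finite function $\sum_{n\geqslant n_0}f_n$ is lower semicontinuous there. By Baire's theorem it is bounded almost everywhere on a smaller ball $B$, so $\sum_n\int_Bf_n<\infty$.

The ball $B$ contains at least $ch^{-d}$ disjoint closed balls of radius $(C_0+1)h$. Let $B_n$ be one of them on which $f_n$ has the least integral. Then
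$$u_n=h^{-d}\int_{B_n}f_n(x)\,dx$$
is summable.

Let $J$ and $J'$ index the design points within distance $h$ and $(2C_0+1)h$, respectively, of the center of $B_n$. Then $ck\leqslant|J|\leqslant|J'|\leqslant C_1k$. On $B_n$, the sum $T_n$ involves only indices in $J'$. Form $\Sigma^\pm$ and $R^\pm$ from $\{\varepsilon_i^\pm:i\in J'\}$ as in Lemma 2.3.

Fix $\Lambda\geqslant C_1$, let $L$ be large in terms of $\Lambda$, and let $t\geqslant Lk^{1+a}$. With $\kappa=c_0/(2C_0)$, put
$$\mathcal E=\{\Sigma^+>\kappa t,\ R^+>\Lambda k\}\cup\{\Sigma^->\kappa t,\ R^->\Lambda k\}.$$
Lemma 2.3(i), with $z=\kappa t/(m+1)$ and $y=\Lambda k$, gives
$$P(\mathcal E)\leqslant C\Lambda^{-1}kH(t),\tag{4.2}$$
where $C$ does not depend on $\Lambda$ or $L$.

Suppose that $\mathcal E$ fails and $\varepsilon_i>t$ for some $i\in J$. Then $R^+\leqslant\Lambda k<t$. So $\varepsilon_i$ is the largest entry in $J'$, and the other positive parts add up to at most $\Lambda k$. At least one of two cases occurs.

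- If $\Sigma^-\leqslant\kappa t$, then (4.1) gives $T_n(x)\geqslant c_0t/(2k)>1$ whenever $\|x-x_i\|\leqslant c_0h$.
- If $R^-\leqslant\Lambda k$, choose $j\in J'\setminus\{i\}$ with $\varepsilon_j^-$ maximal. On $B_n$, $T_n$ differs from $\varepsilon_iW_i-\varepsilon_j^-W_j$ by at most $2C_0\Lambda$. By Lemma 4.1, $|T_n|\geqslant cL-2C_0\Lambda>1$ on a subset of $B_n$ of volume at least $ck^{-b}h^d$.

The same reasoning applies if $\varepsilon_i<-t$. Fubini's theorem now yields
$$P\Big(\max_{i\in J}|\varepsilon_i|>t\Big)\leqslant Ck^bu_n+P(\mathcal E).\tag{4.3}$$

Let $q$ be the larger of $P(X>t)$ and $P(X<-t)$. By Bonferroni's inequality and END, the left side of (4.3) is at least $|J|q-M|J|^2q^2$. This is at least $ckG(t)$, because $kq\leqslant kG(k)\to0$. Together with (4.2), we get
$$G(t)\leqslant Ck^{b-1}u_n+C\Lambda^{-1}H(t).$$
Since $\Lambda$ is arbitrarily large, Lemma 2.4 gives $E|X|^s<\infty$. □

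*Proof of Theorem 3.1(ii).* If $n$ is odd, set aside a design point nearest to $(\sqrt{h_n},0,\dots,0)$. This point tends to the origin, and its distance from the origin is of larger order than $h_n$. For each fixed $x$, its weight is therefore zero for all large $n$.

The remaining points can be paired at distances at most $Cn^{-1/d}$. Indeed, by (3.1), joining points within a suitable multiple of $n^{-1/d}$ gives a connected graph. The vertices of a connected graph of even order can be paired at graph distance at most two (Sumner, 1974): in a rooted spanning tree, repeatedly remove a deepest leaf together with a sibling, or with its parent if it has no sibling.

For every $x$, these pairs satisfy
$$|W_i(x)-W_j(x)|\leqslant Ck^{-1-a},\quad\text{and at most }Ck^{1-b}\text{ of the differences are nonzero}.\tag{4.4}$$
For (K) this follows from the Lipschitz property. For (N), a pair with different weights lies within $Cn^{-1/d}$ of the sphere of radius $\varrho(x)$ about $x$. By (3.1), that shell contains at most $Ck^{1-1/d}$ design points.

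By (3.2), $\sum_nk_n\Delta(\epsilon k_n)<\infty$ for every $\epsilon>0$. A diagonal choice gives $0<\tau_n=o(k_n)$ with $\sum_nk_n\Delta(\tau_n)<\infty$. In row $n$, place on the pairs independent copies of the vector in Lemma 2.6 with $t=\tau_n$. Give the point set aside, if there is one, an independent copy of $X$. The row is ND.

For fixed $x$ and large $n$, summing over the pairs,
$$T_n(x)=\sum_{(i,j)}W_i(x)(\varepsilon_i+\varepsilon_j)+\sum_{(i,j)}(W_j(x)-W_i(x))\varepsilon_j.$$
Each sum has at most $Ck$ nonzero terms. They are independent and centered, with coefficients $O(1/k)$. Apply Lemma 2.2 to each sum, with $v=\min(s,2)$, $N(v-1)>p$ and $y=\epsilon/N$. By (4.4), for large $n$,
$$P(|T_n(x)|>2\epsilon)\leqslant Ck\Delta(\tau_n)+Ck^{1-b}G(ck^{1+a})+Ck^{-N(v-1)}.$$
The first and third terms are summable in $n$. So is the second, since $E|X|^s<\infty$ gives $\sum_kk^{p-b}G(ck^{1+a})<\infty$. □

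*Proof of Theorem 3.2.* By Theorem 3.1(ii), (c) implies (b), and (b) clearly implies (a).

Assume (a). Theorem 3.1(i) gives the moment in (c). If $pd\geqslant2$, then $1+p-1/d\geqslant1+p/2$, so $E|X|^{1+p/2}<\infty$ under either hypothesis. Fix $x$ and apply Lemma 2.5 to the errors at its $k_n$ nearest neighbors, with $\mathcal K=\{k_n\}$. This gives
$$k_n\Delta(20k_n)\leqslant2P(|T_n(x)|>2)+C\gamma_{k_n}.$$
Summing over $n$ and using (2.1), we obtain $\sum_kk^p\Delta(20k)<\infty$, which is (3.2). □

*Proof of Theorem 3.3.* For sufficiency, concatenate independent copies of the ND pair $(Q(U),Q(1-U))$, where $U$ is uniform. Shift the sequence by zero or one place according to an independent fair coin. The result is stationary, and it is ND by Lemma 2.1(ii).

Given the coin, $S_k$ consists of at most two terms distributed as $X$ and at most $k/2$ independent copies of the centered variable $Z=Q(U)+Q(1-U)$. By (3.3), $E|Z|^{1+p}<\infty$. Lemma 2.2 with $v=2$ gives
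$$P(|S_k|>\epsilon k)\leqslant2G(ck)+kP(|Z|>ck)+Ck^{-p-1},$$
and (1.3) follows.

For necessity, Theorem 3.1(i) with $d=1$ gives $E|X|^p<\infty$. Thus $E|X|^{1+p/2}<\infty$ under either hypothesis. Put $\pi_k=P(|S_k|>2k)$. By stationarity, $\pi_k\leqslant P(|S_{k+l}|>k)+P(|S_l|>k)$ for every $l$. Summation over $k\leqslant l<2k$ yields
$$k^p\pi_k\leqslant\sum_{k\leqslant l<3k}l^{p-1}P(|S_l|>l/3).$$
Hence $\sum_j2^{jp}\pi_{2^j}<\infty$.

Apply Lemma 2.5 with $\ell=2^J$ and $\mathcal K=\{1,2,4,\dots,2^J\}$. The resulting pairs have fixed marginals, so a subsequence converges in law as $J\to\infty$. By the portmanteau theorem, the limit $(\xi,\xi')$ satisfies
$$2^jP(|\xi+\xi'|>20\cdot2^j)\leqslant2\pi_{2^j}+C\gamma_{2^j}\quad\text{for every }j\geqslant0.$$
Multiply by $2^{jp}$ and sum. By (2.1), $E|\xi+\xi'|^{1+p}<\infty$. Among all pairs with marginal $X$, the pair $(Q(U),Q(1-U))$ minimizes the expectation of every nonnegative convex function of the sum (Cambanis et al., 1976). This proves (3.3). □

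*Proof of Theorem 3.4.* Sufficiency is the result of Wang et al. (2021). For our weights it also follows from Lemma 2.2 with $v=2$, which gives $P(|T_n(x)|>\epsilon)\leqslant CkG(ck)+Ck^{-p-1}$.

For necessity, put $u_n=P(|T_n(x)|>1)$. For the at most $C_1k$ indices of positive weight, put $w_i=kW_i(x)/C_0\in(0,1]$. By (4.1), at least $ck$ of these numbers are at least $c$. Form $\Sigma^\pm,U^\pm,R^\pm$ from the $w_i\varepsilon_i^\pm$.

Fix $\Lambda\geqslant C_1$, let $L$ be large in terms of $\Lambda$ and $\theta$, and let $t\geqslant Lk$. The event $\mathcal E=\{\Sigma^->t,\ R^->\Lambda k\}$ satisfies (4.2). If $U^+>t/\theta$, $U^-\leqslant t$ and $\mathcal E$ fails, then
$$\sum w_i\varepsilon_i\geqslant t/\theta-t-\Lambda k>k,$$
so $T_n(x)>1$.

Put $q=\sum_iP(w_iX>t/\theta)$, so that $q\leqslant C_1kG(k)\to0$. Bonferroni's inequality and the tail hypothesis give
$$q-Mq^2\leqslant P(U^+>t/\theta)\leqslant u_n+P(U^->t)+P(\mathcal E)\leqslant u_n+\theta q+P(\mathcal E).$$
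Thus $q\leqslant Cu_n+C\Lambda^{-1}kH(t)$. On the other hand, $q\geqslant ckP(X>C_2t)\geqslant ckG(C_2t)/2$ for a constant $C_2\geqslant1$. Replace $C_2t$ by $t$ and apply Lemma 2.4 with $a=b=0$. □

*Proof of Theorem 3.5.* We let one positive error be cancelled by two negative ones, rarely enough that the ND property survives.

*Step 1: one block.* Let $r$ be even and $1/r\leqslant\lambda\leqslant1/10$. Call positions $2l-1$ and $2l$ mates. Define $\zeta\in\{-1,0,1,2\}^r$ by the following exclusive alternatives, all unspecified entries being zero.

- With probability $\lambda$, put $1$ at a uniform position and $-1$ at its mate.
- With probability $8\lambda^2$, put $1,-1$ at two distinct uniform positions.
- With probability $\lambda^2/8$, put $2,-1,-1$ at three distinct uniform positions.
- Otherwise put $\zeta=0$.

The entries are identically distributed and sum to zero, so they are centered. Both $q=P(\zeta_i=-1)$ and $P(\zeta_i\geqslant1)$ lie in $[\lambda/r,2\lambda/r]$. For $i\ne j$ and $l\in\{1,2\}$,
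$$P(\zeta_i=\zeta_j=-1)=\frac{\lambda^2}{4r(r-1)}\leqslant\frac{q^2}2,\qquad P(\zeta_i\geqslant l,\ \zeta_j=-1)\geqslant2qP(\zeta_i\geqslant l).\tag{4.5}$$
For $l=1$ the second bound holds because its left side is at least $8\lambda^2/r^2$. For $l=2$ it holds because $P(\zeta_j=-1\mid\zeta_i=2)=2/(r-1)$.

We check that $\zeta$ is ND. An upper orthant event of positive probability requires $\zeta_j\geqslant0$ at some number $f$ of positions, and possibly $\zeta_i\geqslant l$ at one further position. Without the further requirement, its probability is at most
$$1-fq+\binom f2\frac{q^2}2\leqslant1-fq+\binom f2q^2-\binom f3q^3\leqslant(1-q)^f,$$
since $fq\leqslant1$. With the further requirement, we use (4.5) and the fact that at most two entries are negative. The probability is then at most $P(\zeta_i\geqslant l)(1-fq)\leqslant P(\zeta_i\geqslant l)(1-q)^f$.

A lower orthant event of positive probability requires $\zeta_j=-1$ at $f\leqslant2$ positions, and $\zeta_i<l_i$ at some other positions, with $l_i\in\{1,2\}$. The events $\{\zeta_i\geqslant l_i\}$ are disjoint, with total probability $\omega\leqslant2\lambda\leqslant1/2$. By (4.5), for each of $f=0,1,2$ the orthant has probability at most
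$$q^f(1-\omega)\leqslant q^f\prod_iP(\zeta_i<l_i).$$
So $\zeta$ is ND.

*Step 2: a stationary sequence.* Concatenate independent blocks along $\mathbb Z$ and apply an independent shift, uniform on $\{0,\dots,r-1\}$. This gives a stationary ND sequence $(\zeta_i)$.

Let $\Gamma_i$ be the sum of the entries from the start of the block containing $i$ through position $i$. Then $(\Gamma_i)$ is stationary, $\zeta_i=\Gamma_i-\Gamma_{i-1}$ and $|\Gamma_i|\leqslant2$. A block of the first kind has just one nonzero partial sum, so
$$P(\Gamma_i\ne0)\leqslant\lambda/r+9\lambda^2\leqslant10\lambda^2.\tag{4.6}$$

*Step 3: superposition.* Put
$$r_j=2^{2^j},\qquad t_j=j^{2p}r_j,\qquad\lambda_j=(j^2t_j)^{-p/2}.$$
Since $p<2$, there is $j_0$ with $1/r_j\leqslant\lambda_j\leqslant1/10$ for $j\geqslant j_0$. Take independent sequences $\zeta^{(j)}$ with parameters $(r_j,\lambda_j)$, and set
$$\varepsilon_i=\sum_{j\geqslant j_0}t_j\zeta_i^{(j)},\qquad X=\varepsilon_0.$$
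We have $P(\zeta_i^{(j)}\ne0)\leqslant4j^pt_j^{-1-p/2}$. So the series has almost surely finitely many nonzero terms, and it converges in $L^v$ for $1\leqslant v<1+p/2$. The sequence $(\varepsilon_i)$ is stationary and centered. It is ND by Lemma 2.1(ii) and passage to the limit.

By (4.6), $\|t_j\Gamma_i^{(j)}\|_p\leqslant Cj^{-2}$. Therefore $S_k=V_k-V_0$, where $V_i=\sum_jt_j\Gamma_i^{(j)}$ is stationary and belongs to $L^p$. Thus $P(|S_k|>\epsilon k)\leqslant2P(|V_0|>\epsilon k/2)$, and (1.3) holds.

*Step 4: asymmetry.* For large $j$, the levels below $j$ contribute at most $t_j/4$ to $|X|$. The probability $\delta_j$ that some level above $j$ contributes to $X$ is $o(t_j^{-1-p})$, because $r_{j+1}=r_j^2$. Also
$$P(\zeta_0^{(j)}=2)=\frac{\lambda_j^2}{8r_j}=\frac{t_j^{-1-p}}8.$$
It follows that
$$P(X\geqslant7t_j/4)\geqslant t_j^{-1-p}/8-\delta_j,\qquad P(X<-5t_j/4)\leqslant\delta_j.$$
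Hence $\Delta(t_j/3)\geqslant t_j^{-1-p}/16$ for large $j$. Since $\Delta$ is nonincreasing, (3.2) would force $t^{1+p}\Delta(t)\to0$. So (3.2) fails, and therefore (3.3) fails too. □
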